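\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SET}{\mathscr{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sla}{\sqrt{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Bounds on the Cost of Preventing Tipping\\ in the Saddle Node Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

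\begin{document}
\maketitle

\begin{abstract}
Beekmann and Lux-Gottschalk posed the problem of preventing tipping in the normal form $\dot x=\lambda-\alpha(t)+u(t)-x^2$ at least cost $\int u^2$, and gave an admissible control in closed form. We ask how cheap any admissible control can be. Our data are the bifurcation values of the forcing, i.e.\ the values of the parameter at which the uncontrolled trajectory gains or loses a blow-up. For nonnegative, bounded and integrable forcings and initial values in $(-\sla,\sla]$, we determine the exact infimum of the cost for every prescribed list of bifurcation values above $\lambda$. It is approached by trains of short pulses. For forcings of either sign we prove an upper bound with optimal constant. On the extremal pulse trains the optimal cost stays bounded, while the cost of the closed form control tends to infinity. The proofs also give a two-sided Lieb--Thirring inequality with optimal constants for attractive potentials on the line. In it, the $L^2$ norm of the potential is replaced by its distance to the potentials without negative spectrum.
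\end{abstract}

\section{Introduction}\label{sec:intro}

A system that is pushed towards a saddle node bifurcation may lose its stable state and tip. Whether it does depends on the timing of the forcing as well as on its size \cite{AWVC}, and a short overshoot of the threshold can be harmless \cite{RKS}. For scalar quadratic equations, tipping and tracking are separated by a single bifurcation value of an additive parameter \cite{LNOR}. Rigorous criteria for both outcomes are given in \cite{LNO}.

Beekmann and Lux-Gottschalk \cite{BL} study the cheapest way to prevent tipping in the normal form. They turn this control problem into an unconstrained one by means of a rate function. From an approximation of the rate function they derive an admissible control in closed form. Its quality is assessed against a numerical solver, which, as they point out, may return only a local minimum. They give no lower bound for the cost. It therefore remains open how much a better approximation, or any other method, could gain.

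In this paper, we answer this question in terms of the bifurcation values of the forcing. Our main result is a lower bound for the cost of every admissible control. It holds for nonnegative forcings and initial values in $(-\sla,\sla]$, which covers the setting of the closed form control. It is optimal for each list of bifurcation values above $\lambda$ separately. We complement it by an upper bound that needs no sign condition.

The bifurcation values are, up to sign, eigenvalues of a Schr\"odinger operator, so the closest earlier work concerns Lieb--Thirring inequalities \cite{LT}. Let $-k_i^2$ be the negative eigenvalues of $-\mathrm d^2/\mathrm dt^2-V$ on the line, where $V\ge0$. Then
\begin{equation}\label{eq:classical}
\frac14\int V\dd t\le\sum_i k_i\le\frac12\int V\dd t ,
\end{equation}
and both constants are optimal. The left inequality is due to Glaser, Grosse and Martin \cite{GGM} and Schmincke \cite{Sch}, the right one to Hundertmark, Lieb and Thomas \cite{HLT}. The optimal upper bounds for $\sum k_i^{2\gamma}$ by $\int V^{\gamma+1/2}$ were recently found for $\gamma=1$ by Read and Schulz \cite{RS}, and for $1/2<\gamma<3/2$ in \cite{OAI}. These results bound the size of the forcing from below. They do not bound the control, which can be far smaller. Reverse inequalities of the same form hold for $\gamma\le1/2$ \cite{DR} and fail for larger $\gamma$. For larger $\gamma$ there are two-sided estimates in terms of a landscape function \cite{BFS} or of Otelbaev's local averages \cite{FNR}, but these papers do not identify optimal constants.

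Our arguments yield a counterpart of \eqref{eq:classical} for third powers. For bounded and integrable $V\ge0$, let $d(V)$ be the $L^2$ distance from $V$ to the potentials that produce no negative spectrum. Then
\begin{equation}\label{eq:line}
\frac3{16}\,d(V)^2\le\sum_i k_i^3\le\frac38\,d(V)^2 ,
\end{equation}
and again both constants are optimal.

Two of our tools are borrowed. The lower bound uses the cumulated mass matrix of the eigenfunctions. This idea goes back to Benguria and Loss \cite{BeLo} in the scalar case and to Read and Schulz \cite{RS} for orthonormal families, and a matrix path between opposite diagonal endpoints appears in \cite{OAI}. The upper bound uses trial states of the type introduced by March and Young \cite{MY}. The new steps are an inequality for orthonormal functions that is exact for the eigenfunction of a point interaction (Proposition~\ref{pro:orth}), and an envelope that turns it into a bound on the control (Lemma~\ref{lem:envelope}).

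In Section~\ref{sec:setup}, we state the control problem, define the bifurcation values and display the two bounds. Section~\ref{sec:basic} collects the linear theory that we need. In Section~\ref{sec:lower}, we prove the lower bound and construct extremal forcings. Section~\ref{sec:upper} contains the upper bound and the proof of \eqref{eq:line}. In Section~\ref{sec:closed}, we draw the consequences for the closed form control and the rate function of \cite{BL}.

\subsection*{Notation}
\begin{itemize}
\item $\R^+:=[0,\infty)$, and $\SET(I):=L^1(I)\cap L^\infty(I)$ for an interval $I$;
\item $\|\cdot\|_p$ is the $L^p$ norm, and elements of the Sobolev space $H^1$ are taken to be continuous;
\item $y^+:=\max\{y,0\}$, and $\ind_I$ is the indicator function of $I$;
\item A dot denotes the time derivative, and subscripts $r,b$ denote partial derivatives;
\item $|v|$ is the Euclidean norm of a column vector $v$. Functions of a symmetric matrix are defined by the spectral theorem.
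\end{itemize}

\section{Problem setup}\label{sec:setup}

Throughout, $\lambda>0$, $\mu>-\sla$ and $\alpha\in\SET(\R^+)$. For $u\in\SET(\R^+)$ we consider the controlled equation
\begin{equation}\label{eq:controlled}
\dot x(t)=\lambda-\alpha(t)+u(t)-x^2(t),\qquad x(0)=\mu .
\end{equation}
We call $u$ \emph{admissible} if the solution exists on $\R^+$ and is bounded from below. The second requirement follows from the first, since a solution that falls below $-(\lambda+\|\alpha-u\|_\infty)^{1/2}$ blows up in finite time. We say that $\alpha$ \emph{tips} if $u=0$ is not admissible.

\begin{problem}[Optimal Control Problem, \cite{BL}]
For a forcing $\alpha$ that tips, find
\begin{equation}\tag{\textbf{OCP}}\label{OCP}
J(\alpha):=\inf\Big\{\int_0^\infty u^2(t)\dd t\;:\;u\in\SET(\R^+)\text{ admissible}\Big\}.
\end{equation}
\end{problem}

To measure how severely $\alpha$ tips, set $u=0$ and replace $\lambda$ in \eqref{eq:controlled} by a parameter $\ell>0$. Whenever the solution reaches $-\infty$, continue it from $+\infty$, as in the theta model of a neuron \cite{EK}, where each blow-up is a spike. Let $Z(\ell)$ be the number of blow-ups. By Section~\ref{sec:basic}, $Z$ is finite and nonincreasing, and its jumps have size one.

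\begin{definition}
The \emph{bifurcation values} $\lambda_1>\lambda_2>\dots$ of $\alpha$ are the jump points of $Z$. We write $N:=Z(\lambda)$ for the number of those that exceed $\lambda$.
\end{definition}

Thus $\alpha$ tips if and only if $N\ge1$, and $\lambda_1$ is the analogue, for an initial value problem, of the bifurcation value in \cite{LNOR}. For $k\ge\sla$ let
\begin{equation}\label{eq:F}
F(k):=4\int_{\sla}^k(s^2-\lambda)\dd s=\frac43\,(k-\sla)^2\,(k+2\sla).
\end{equation}
We will show that a forcing that tips satisfies
\begin{equation}\label{eq:main}
F\big(\sqrt{\lambda_1}\big)+2\sum_{j=2}^N F\big(\sqrt{\lambda_j}\big)\;\le\;J(\alpha)\;\le\;\frac{16}{3}\sum_{j=1}^N(\lambda_j-\lambda)^{3/2},
\end{equation}
where the left inequality assumes $\alpha\ge0$ and $\mu\le\sla$. Both sides are determined by counting blow-ups of the uncontrolled equation, with no optimization involved.

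\section{Bifurcation values of the normal form}\label{sec:basic}

The material in this section is standard, and we adapt it to \eqref{OCP}.

\subsection{Basic notions of oscillation theory}

Let $H_\alpha$ be the operator $-\mathrm d^2/\mathrm dt^2-\alpha$ in $L^2(\R^+)$ with the boundary condition $\dot\phi(0)=\mu\phi(0)$. The quadratic form of $H_\alpha+\lambda$ is
\[
q_\alpha[\phi]:=\int_0^\infty\big(\dot\phi^2+(\lambda-\alpha)\phi^2\big)\dd t+\mu\,\phi(0)^2,\qquad\phi\in H^1(\R^+).
\]
We use the following classical facts, see \cite[Secs.~14 and~15]{Wei}.

\begin{proposition}\label{pro:sturm}
The negative spectrum of $H_\alpha$ consists of simple eigenvalues that can accumulate only at $0$. For $\ell>0$, the number of eigenvalues in $(-\infty,-\ell)$ equals the number of zeros in $(0,\infty)$ of the solution of
\[
\ddot\phi=(\ell-\alpha)\phi,\qquad\phi(0)=1,\quad\dot\phi(0)=\mu .
\]
\end{proposition}

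The function $x=\dot\phi/\phi$ solves $\dot x=\ell-\alpha-x^2$, and its blow-ups are the zeros of $\phi$. Hence the negative eigenvalues of $H_\alpha$ are the numbers $-\lambda_j$, and the eigenfunction for $-\lambda_1$ has no zero in $\R^+$. Applying the proposition to $\alpha-u$, we also obtain
\begin{equation}\label{eq:admissible}
u\text{ is admissible}\quad\Longleftrightarrow\quad q_\alpha[\phi]+\int_0^\infty u\phi^2\dd t\ge0\ \text{ for all }\phi\in H^1(\R^+).
\end{equation}
These constraints are linear in $u$. The associated dual functional is
\[
\D[\phi]:=-2q_\alpha[\phi]-\int_0^\infty\phi^4\dd t .
\]
The next lemma follows from the direct method, as in \cite{BO}. We include its proof in the Appendix.

\begin{lemma}\label{lem:dual}
If $\alpha$ tips, then $J(\alpha)=\max_{\phi\in H^1(\R^+)}\D[\phi]$, and there is a strictly positive maximizer.
\end{lemma}

\subsection{Extension to the real line}\label{sec:reflection}

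Let $\alpha$ tip. Both bounds are proved on $\R$, with the reflected form
\[
\tilde q[f]:=\int_\R\big(|\dot f|^2+(\lambda-\alpha(|t|))|f|^2\big)\dd t+2\mu|f(0)|^2,\qquad f\in H^1(\R).
\]
We write its negative eigenvalues as $\lambda-k_i^2$, where $k_1\ge\dots\ge k_n>\sla$. The corresponding real orthonormal eigenfunctions $\psi_1,\dots,\psi_n$ are chosen to be even or odd.

On even functions, $\tilde q$ describes $H_\alpha+\lambda$. On odd functions it describes the same operator with a Dirichlet condition, which corresponds to the initial value $x(0)=+\infty$. The Dirichlet form domain has codimension one in $H^1(\R^+)$. By the min-max principle the two families of eigenvalues interlace, so that
\begin{equation}\label{eq:interlace}
n\in\{2N-1,2N\},\qquad k_{2j-1}^2=\lambda_j\quad(1\le j\le N).
\end{equation}
Moreover, we can take $\psi_1>0$ on $\R$.

\section{A lower bound for the cost}\label{sec:lower}

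\begin{theorem}[Lower bound]\label{thm:lower}
Let $-\sla<\mu\le\sla$, and let $\alpha\in\SET(\R^+)$ be a nonnegative forcing that tips. Then
\[
J(\alpha)\ \ge\ \sum_{i=1}^nF(k_i)\ \ge\ F\big(\sqrt{\lambda_1}\big)+2\sum_{j=2}^NF\big(\sqrt{\lambda_j}\big).
\]
\end{theorem}

By Lemma~\ref{lem:dual}, it suffices to find one good test function for $\D$. We build it in two steps. In Section~\ref{sec:orth}, we combine all eigenfunctions into a single amplitude $r$ and estimate a truncated energy of $r$. In Section~\ref{sec:envelope}, we enlarge $r$ to a function $\phi$ whose full energy is controlled by this truncated energy. Since $\alpha\ge0$, the enlargement can only increase the forcing term. Section~\ref{sec:extremal} then shows that the result cannot be improved.

For $r\ge0$ and $p\in\R$ define
\[
\sigma(r):=r\sqrt{\lambda+r^2/2},\qquad\Omega(r):=2\int_0^r\sigma(s)\dd s,\qquad
\Lambda(r,p):=p^2+\sigma(r)^2-\big((|p|-\sigma(r))^+\big)^2 .
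\]
The truncated energy density $\Lambda$ equals $p^2+\sigma(r)^2$ if $|p|\le\sigma(r)$, and $2\sigma(r)|p|$ otherwise. In particular, $\Lambda(r,p)\ge2\sigma(r)|p|$. With this notation,
\begin{equation}\label{eq:Dhalf}
\tfrac12\D[\phi]=\int_0^\infty\alpha\phi^2\dd t-\mu\,\phi(0)^2-\int_0^\infty\big(\dot\phi^2+\sigma(\phi)^2\big)\dd t\qquad\text{for }\phi\ge0 .
\end{equation}

\subsection{An inequality for orthonormal functions}\label{sec:orth}

The following statement involves no forcing and no differential equation.

\begin{proposition}\label{pro:orth}
Let $\psi_1,\dots,\psi_n\in H^1(\R)$ be any real functions that are orthonormal in $L^2(\R)$ and have no common zero, and let $k_1,\dots,k_n>\sla$ be any numbers. Put
\[
m_i:=k_i-\frac{\lambda}{k_i},\qquad v:=\big(\sqrt{2m_i}\,\psi_i\big)_{i=1}^n,\qquad r:=|v| .
\]
Then
\begin{equation}\label{eq:orth}
\int_\R|\dot v|^2\dd t+2\sum_{i=1}^nm_ik_i^2\ \ge\ \sum_{i=1}^nF(k_i)+\int_\R\Lambda(r,\dot r)\dd t .
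\end{equation}
\end{proposition}

The proof uses the auxiliary functions
\begin{align*}
\omega(r,b)&:=\tfrac12\Big(|b|+\sqrt{b^2+4\lambda+2r^2}\Big),&\omega_0(b)&:=\omega(0,b),\\
W(r,b)&:=\int_0^b\big(\omega(r,s)^2-\omega_0(s)^2\big)\dd s,&c(b)&:=\frac{\omega_0(b)}{2\omega_0(b)-|b|},
\end{align*}
defined for $r\ge0$ and $b\in\R$. Note that $\omega$ is the positive root of
\begin{equation}\label{eq:omega}
\omega^2-|b|\,\omega=\lambda+r^2/2 .
\end{equation}
Thus $\omega_0(m_i)=k_i$, $r\,\omega(r,b)\ge r\,\omega(r,0)=\sigma(r)$ and $\frac12\le c\le1$. We need two further properties, which are verified in the Appendix.

\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $B$ be a real symmetric matrix, $e$ a unit vector and $\beta=e^TBe$. Then
\[
|\omega_0(B)e|^2\ge\omega_0(\beta)^2+c(\beta)^2\,|(B-\beta)e|^2 .
\]
\item The function $W$ is $C^1$, and
\[
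|W_r(r,b)|=2\big(r\,\omega(r,b)-\sigma(r)\big),\qquad0\le W_b(r,b)\le c(b)\,r^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{pro:orth}]
\emph{Step 1: The constants as an integral.} Let $M:=\operatorname{diag}(m_1,\dots,m_n)$ and
\[
B(t):=M-\int_{-\infty}^tv(s)v(s)^T\dd s .
\]
By orthonormality, $B$ runs from $M$ at $-\infty$ to $-M$ at $+\infty$. Let $G(b):=\int_0^b\omega_0(s)^2\dd s$, an odd $C^1$ function. We have $\frac{\mathrm d}{\mathrm dt}\tr G(B)=\tr\big(G'(B)\dot B\big)$. This is clear for polynomials and follows for $C^1$ functions by approximation. Since $\dot B=-vv^T$, we get
\[
\int_\R|\omega_0(B)v|^2\dd t=\tr G(M)-\tr G(-M)=2\sum_iG(m_i).
\]
The substitution $s=k-\lambda/k$ gives
\[
2G(m_i)=2\int_{\sla}^{k_i}(k^2+\lambda)\dd k=\tfrac23k_i^3+2\lambda k_i-\tfrac83\lambda^{3/2}=2m_ik_i^2-F(k_i).
\]
Hence \eqref{eq:orth} is equivalent to
\begin{equation}\label{eq:goal}
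\int_\R\mathcal E\dd t\ge\int_\R\Lambda(r,\dot r)\dd t,\qquad\text{where }\mathcal E:=|\dot v|^2+|\omega_0(B)v|^2 .
\end{equation}

\emph{Step 2: Reduction to two scalar functions.} As $r>0$, the functions $e:=v/r$ and $\beta:=e^TBe$ are locally absolutely continuous. From $e^T\dot e=0$ we obtain, almost everywhere,
\[
|\dot v|^2=\dot r^2+r^2|\dot e|^2,\qquad\dot\beta+r^2=2\,\dot e^T(B-\beta)e .
\]
By Lemma~\ref{lem:calculus} (i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:scalar}
\begin{split}
\mathcal E&\ge\dot r^2+r^2\omega_0(\beta)^2+r^2\big(|\dot e|^2+c(\beta)^2|(B-\beta)e|^2\big)\\
&\ge\dot r^2+r^2\omega_0(\beta)^2+c(\beta)\,r^2\,|\dot\beta+r^2| .
\end{split}
\end{equation}

\emph{Step 3: Subtracting a total derivative.} In this step $\omega$, $W$ and the derivatives of $W$ are evaluated at $(r(t),\beta(t))$, and $\sigma=\sigma(r(t))$. By Lemma~\ref{lem:calculus} (ii), the last term in \eqref{eq:scalar} is at least $W_b\cdot(\dot\beta+r^2)$. Since $W_b=\omega^2-\omega_0(\beta)^2$, it follows that
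\[
\mathcal E\ge\dot r^2+r^2\omega^2+W_b\,\dot\beta .
\]
Let $y:=r\omega-\sigma\ge0$, so that $|W_r|=2y$. Then
\begin{align*}
\mathcal E-\frac{\mathrm d}{\mathrm dt}W(r,\beta)
&\ge\dot r^2+(\sigma+y)^2-2y|\dot r|
=\dot r^2+\sigma^2+y^2-2y\,(|\dot r|-\sigma)\\
&\ge\dot r^2+\sigma^2-\big((|\dot r|-\sigma)^+\big)^2=\Lambda(r,\dot r).
\end{align*}
Finally, $|W(r,\beta)|\le r^2|\beta|$ tends to $0$ as $t\to\pm\infty$, because $r\in H^1(\R)$ and $B$ is bounded. Integration gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
For $n=1$ and $\psi_1=\sqrt{k_1}\,e^{-k_1|t|}$, both sides of \eqref{eq:orth} equal $4k_1(k_1^2-\lambda)$. This is the eigenfunction of a point interaction, and it dictates the choice of $m_i$ and $W$.
\end{remark}

\subsection{Construction of the test function}\label{sec:envelope}

The truncated energy underestimates the full one where $|\dot r|>\sigma(r)$. We therefore pass to the smallest function above $r$ that is nowhere this steep. The proof of the following lemma is given in the Appendix.

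\begin{lemma}\label{lem:envelope}
Let $r\in H^1(\R^+)$ be strictly positive. Then there is $\phi\in H^1(\R^+)$ with $r\le\phi\le\max r$ and
\begin{equation}\label{eq:envelope}
\int_0^\infty\big(\dot\phi^2+\sigma(\phi)^2\big)\dd t+\Omega(\phi(0))\le\int_0^\infty\Lambda(r,\dot r)\dd t+\Omega(r(0)).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{pro:orth} to the $\psi_i$ and $k_i$ of Section~\ref{sec:reflection}. The amplitude $r$ is even and strictly positive. We multiply the identity $\tilde q[\psi_i]=\lambda-k_i^2$ by $2m_i$ and sum over $i$ to get
\[
\int_\R\alpha(|t|)\,r^2\dd t-2\mu\,r(0)^2=\int_\R|\dot v|^2\dd t+2\sum_im_ik_i^2 .
\]
By \eqref{eq:orth} and evenness,
\begin{equation}\label{eq:half}
\int_0^\infty\alpha r^2\dd t-\mu\,r(0)^2-\int_0^\infty\Lambda(r,\dot r)\dd t\ge\frac12\sum_iF(k_i).
\end{equation}
Let $\phi$ be given by Lemma~\ref{lem:envelope}. Since $\alpha\ge0$, we have $\int\alpha\phi^2\ge\int\alpha r^2$. Since $\Omega'(s)\ge2\sla\,s\ge2\mu s$ for $s\ge0$, we also have
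\[
\Omega(\phi(0))-\Omega(r(0))\ge\mu\,\phi(0)^2-\mu\,r(0)^2 .
\]
Together with \eqref{eq:Dhalf} and \eqref{eq:envelope}, this shows that $\frac12\D[\phi]$ is at least the left side of \eqref{eq:half}. Lemma~\ref{lem:dual} now gives the first inequality of the theorem. The second follows from \eqref{eq:interlace}, because $F$ is nonnegative and increasing and $k_{2j-2}\ge k_{2j-1}=\sqrt{\lambda_j}$ for $2\le j\le N$.
\end{proof}

\subsection{Extremal forcings}\label{sec:extremal}

\begin{theorem}[Sharpness for every list of bifurcation values]\label{thm:sharp}
Let $-\sla<\mu\le\sla$, $N\ge1$ and $\ell_1>\dots>\ell_N>\lambda$. For all small $\eps>0$ there is a step function $\alpha_\eps\ge0$, supported on $N$ intervals of length $\eps$ and with $\|\alpha_\eps\|_1$ bounded independently of $\eps$, such that:
\begin{enumerate}[label=(\roman*)]
\item The bifurcation values of $\alpha_\eps$ above $\lambda$ are exactly $\ell_1,\dots,\ell_N$;
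\item $J(\alpha_\eps)\to F(\sqrt{\ell_1})+2\sum_{j=2}^NF(\sqrt{\ell_j})$ as $\eps\to0$.
\end{enumerate}
In particular, this limit is the infimum of $J$ over all nonnegative forcings in $\SET(\R^+)$ with property (i).
\end{theorem}

The forcing consists of short pulses that are far apart. The control lifts the state to about $\sqrt{\ell_j}$ before the $j$th pulse, and the pulse throws it to about $-\sqrt{\ell_j}$. The control then brings it back to the unstable equilibrium. Each of the two manoeuvres costs $F(\sqrt{\ell_j})$ in the limit. The first pulse acts at $t=0$ and leaves no time for preparation, which is why $\ell_1$ is counted only once.

\begin{proof}
Write $a:=\sla$, $S:=1/\eps$ and $\xi^*:=(\sqrt{\ell_1},\dots,\sqrt{\ell_N})$. Let $\mathcal C$ be a closed cube centred at $\xi^*$, so small that $\xi_1>\dots>\xi_N>a$ for all $\xi\in\mathcal C$. For $\xi\in\mathcal C$ define
\[
\alpha_{\eps,\xi}:=\frac{\mu+\xi_1}{\eps}\,\ind_{[0,\eps]}+\sum_{j=2}^N\frac{2\xi_j}{\eps}\,\ind_{[t_j,t_j+\eps]},\qquad t_j:=(j-1)(\eps+2S).
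\]
This function is nonnegative, since $\mu>-a$.

(i) Let $\eps\to0$ and $\xi^\eps\to\xi$ in $\mathcal C$, and fix $k\ge a$ different from all $\xi_j$. We count the blow-ups of $\dot x=k^2-\alpha_{\eps,\xi^\eps}-x^2$, $x(0)=\mu$. A solution that enters a pulse at a bounded value stays bounded during the pulse, and it decreases by the integral of the pulse up to $O(\eps)$. Between the pulses, $\dot x=k^2-x^2$. Solutions of this equation tend to $k$, uniformly for initial values in compact subsets of $\R\setminus\{-k\}$. On the way they blow up once if they start below $-k$, and otherwise not at all.

The first pulse ends at $-\xi_1+o(1)$. By induction, for $j\ge2$ the $j$th pulse begins at $k+o(1)$ and ends at $k-2\xi_j+o(1)$. In both cases a blow-up follows if and only if $\xi_j>k$. Thus $Z(k^2)=\#\{j:\xi_j>k\}$ for small $\eps$.

We use this with $k=a$ and with $k$ slightly above and below each $\xi_j$. As $\mathcal C$ is compact and the convergent sequence was arbitrary, we conclude the following. For small $\eps$, every $\alpha_{\eps,\xi}$ has exactly $N$ bifurcation values above $\lambda$, and the vector $\Xi_\eps(\xi)$ of their square roots converges to $\xi$ uniformly on $\mathcal C$. The map $\Xi_\eps$ is continuous by the min-max principle. For small $\eps$, the map $\xi\mapsto\xi^*+\xi-\Xi_\eps(\xi)$ therefore sends $\mathcal C$ into itself, and it has a fixed point $\xi^\eps$ by Brouwer's theorem. Then $\Xi_\eps(\xi^\eps)=\xi^*$ and $\xi^\eps\to\xi^*$. We set $\alpha_\eps:=\alpha_{\eps,\xi^\eps}$.

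(ii) By Theorem~\ref{thm:lower}, it suffices to find admissible controls whose costs converge to the stated value. We prescribe a bounded Lipschitz trajectory $x$ with $x(0)=\mu$ and define $u:=\dot x+x^2-\lambda+\alpha_\eps$.

Let $p_j$ solve $\dot p_j=-(2ap_j+p_j^2)$ with $p_j(0)=\xi_j^\eps-a$, and let $u_j:=2(2ap_j+p_j^2)$. Then $0<p_j(t)\le p_j(0)e^{-2at}$ for $t\ge0$, and
\[
\int_0^\infty u_j^2\dd t=4\int_0^{\xi_j^\eps-a}(2ap+p^2)\dd p=F(\xi_j^\eps).
\]
Parametrize the gap between the pulses $j$ and $j+1$ by $s\in[-S,S]$. There we put
\[
x:=\tau-p+\tilde p,\qquad\tau:=a\tanh(as),\quad p:=p_j(S+s),\quad\tilde p:=p_{j+1}(S-s).
\]
Using $\dot\tau=\lambda-\tau^2$, we find
\[
u=u_j(S+s)+u_{j+1}(S-s)-2(a+\tau)p-2(a-\tau)\tilde p-2p\tilde p .
\]
Since $0<a\pm\tau\le2ae^{\pm2as}$, the last three terms are $O(e^{-2aS})$ uniformly in $s$, and so is the product of the first two. Hence the gap contributes $F(\xi_j^\eps)+F(\xi_{j+1}^\eps)+o(1)$ to the cost. At its two ends, $x$ equals $-\xi_j^\eps$ and $\xi_{j+1}^\eps$ up to $O(e^{-2aS})$.

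At time $s\ge0$ after the last pulse we put $x:=-a-p_N(s)$. There $u=u_N(s)$, which contributes $F(\xi_N^\eps)$. On the pulses we interpolate $x$ linearly, starting from $x(0)=\mu$. There $\dot x+\alpha_\eps=O(\eps^{-1}e^{-2aS})$, so $u$ is bounded and the pulses contribute $O(\eps)$. The control $u$ lies in $\SET(\R^+)$ and is admissible by construction. Summing the contributions proves (ii).
\end{proof}

\begin{remark}\label{rem:sign}
Without the assumption $\alpha\ge0$, one can make $\lambda_1$ arbitrarily large and $J(\alpha)$ arbitrarily small at the same time. Given $A,\eps>0$, take a Lipschitz function $x$ that equals $\mu$ on $[0,\eps/2]$ and $-\sla$ on $[\eps,\infty)$, and let $\phi(t):=\exp\int_0^tx$. If $\int_{\eps/2}^\eps x$ is sufficiently negative, then $\int_0^\eps\phi^2\ge\frac12\|\phi\|_2^2$. Put $u:=A\ind_{[0,\eps]}$ and $\alpha:=\lambda-x^2-\dot x+u$. Then $u$ is admissible, so $J(\alpha)\le A^2\eps$. On the other hand $q_\alpha[\phi]=-A\int_0^\eps\phi^2$, so $\lambda_1\ge\lambda+A/2$.
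\end{remark}

\section{An upper bound for the cost}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\mu>-\sla$.
\begin{enumerate}[label=(\roman*)]
\item Every $\alpha\in\SET(\R^+)$ that tips satisfies
\[
J(\alpha)\le\frac83\sum_{i=1}^n(k_i^2-\lambda)^{3/2}\le\frac{16}3\sum_{j=1}^N(\lambda_j-\lambda)^{3/2}.
\]
\item Let $h:\R^+\to\R$ be continuous with $h(s)\le\frac{16}3s^{3/2}$ for all $s$, and with strict inequality for some $s$. Then $J(\alpha)>\sum_{j=1}^Nh(\lambda_j-\lambda)$ for some nonnegative $\alpha\in\SET(\R^+)$ that tips.
\end{enumerate}
\end{theorem}

We use the Kato--Seiler--Simon inequality \cite[Thm.~4.1]{Sim} with exponent $6$. It states that for $f,g\in L^6(\R)$, the operator $X=f(-\mathrm i\,\mathrm d/\mathrm d\theta)\,g(\theta)$ on $L^2(\R,\mathrm d\theta)$ satisfies
\begin{equation}\label{eq:KSS}
\tr\,(X^*X)^3\le\frac1{2\pi}\,\|f\|_6^6\,\|g\|_6^6 .
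\end{equation}

\begin{proof}
(i) Let $E_i:=k_i^2-\lambda$. We show that every strictly positive $\phi\in H^1(\R)$ satisfies
\begin{equation}\label{eq:upperline}
-2\tilde q[\phi]-\int_\R\phi^4\dd t\le\frac{16}3\sum_iE_i^{3/2}.
\end{equation}
For the even extension of the maximizer in Lemma~\ref{lem:dual}, the left side equals $2J(\alpha)$. This gives the first inequality, and the second follows from \eqref{eq:interlace}.

Let $\theta(t):=\int_0^t\phi$ and $\phi_p:=\phi\,e^{\mathrm ip\theta}$ for $p\in\R$. By the spectral theorem,
\[
\tilde q[\phi]+p^2\int_\R\phi^4\dd t=\tilde q[\phi_p]\ge-\sum_iE_i\,|\langle\phi_p,\psi_i\rangle|^2 .
\]
We average this with the probability density $w(p):=\frac2\pi\sqrt{(1-p^2)^+}$, which has second moment $\frac14$. This yields
\begin{equation}\label{eq:averaged}
-\tilde q[\phi]-\frac14\int_\R\phi^4\dd t\le\sum_iE_i\gamma_i,\qquad\gamma_i:=\int_\R w(p)\,|\langle\phi_p,\psi_i\rangle|^2\dd p .
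\end{equation}
Now take $\theta$ as the variable. Put $g:=\sqrt\phi$ and $\chi_i:=\psi_i/\sqrt\phi$ on the interval $\theta(\R)$, and extend both by zero. The $\chi_i$ are orthonormal in $L^2(\R,\mathrm d\theta)$, and $\langle\phi_p,\psi_i\rangle=\int g\chi_ie^{-\mathrm ip\theta}\dd\theta$. With $f:=\sqrt{2\pi w}$, Plancherel's theorem gives $\gamma_i=\langle\chi_i,X^*X\chi_i\rangle$. By Jensen's inequality and \eqref{eq:KSS},
\[
\sum_i\gamma_i^3\le\tr\,(X^*X)^3\le\frac{64}{2\pi}\int_{-1}^1(1-p^2)^{3/2}\dd p\int_\R g^6\dd\theta=12\int_\R\phi^4\dd t .
\]
Young's inequality in the form $E\gamma\le\frac83E^{3/2}+\frac1{48}\gamma^3$ therefore bounds the right side of \eqref{eq:averaged} by $\frac83\sum_iE_i^{3/2}+\frac14\int\phi^4$. This proves \eqref{eq:upperline}.

(ii) Choose $A>0$ such that the strict inequality holds somewhere in $(0,A)$. Let $\alpha=(\lambda+A)\ind_{[0,T]}$ with $T\to\infty$. The test function $\phi(t)=\sqrt A\,e^{-(t-T)^+}$ gives $J(\alpha)\ge\D[\phi]=A^2T-O(1)$.

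The equation in Proposition~\ref{pro:sturm} has constant coefficients on $[0,T]$, and its solution has at most one zero beyond $T$. Hence $Z(\lambda+s)=\frac T\pi\sqrt{(A-s)^+}+O(1)$ for $s\ge0$. Moreover, $\lambda_1\le\lambda+A+\mu^2$ for all $T$. It follows that
\[
\lim_{T\to\infty}\frac1T\sum_{j=1}^Nh(\lambda_j-\lambda)=\int_0^A\frac{h(s)\dd s}{2\pi\sqrt{A-s}}<\frac{16}3\int_0^A\frac{s^{3/2}\dd s}{2\pi\sqrt{A-s}}=A^2 .\qedhere
\]
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:lower}, the cost lies between $\sum_iF(k_i)$ and $\sum_i\frac83(k_i^2-\lambda)^{3/2}$. With $s=\sla/k_i$, the quotient of the $i$th terms is
\[
\frac{2(1+s)^{3/2}}{(1-s)^{1/2}(1+2s)} .
\]
It tends to $2$ as $s\to0$ and is less than $2.6$ for $k_i\ge2\sla$. It is unbounded as $k_i\downarrow\sla$.
\end{remark}

Letting $\lambda\to0$ on the line gives the inequality announced in the introduction.

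\begin{corollary}\label{cor:line}
Let $0\le V\in\SET(\R)$, let $-k_1^2<-k_2^2<\dots$ be the negative eigenvalues of $-\mathrm d^2/\mathrm dt^2-V$ in $L^2(\R)$, with $k_i>0$, and let
\[
d(V):=\inf\big\{\|u\|_2:\ u\in L^2(\R),\ -\mathrm d^2/\mathrm dt^2-V+u\ge0\big\}.
\]
Then $\frac3{16}d(V)^2\le\sum_ik_i^3\le\frac38d(V)^2$, and both constants are optimal.
\end{corollary}

\begin{proof}
We may assume that there is a negative eigenvalue, and we let $0<\lambda<k_1^2$. Apply Proposition~\ref{pro:orth} to the eigenfunctions with $k_i>\sla$. Then apply Lemma~\ref{lem:envelope} on each side of a maximum point of $r$. Both envelopes equal $r$ at this point, so they join to a function $\phi\in H^1(\R)$ with $\phi\ge r$. For every $u$ as in the definition of $d(V)$,
\[
\sum_{k_i>\sla}F(k_i)\le\int_\R\big(V\phi^2-\dot\phi^2-\sigma(\phi)^2\big)\dd t\le\int_\R\big(u\phi^2-\tfrac12\phi^4\big)\dd t\le\tfrac12\|u\|_2^2 .
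\]
Letting $\lambda\to0$ gives the right inequality.

The proof of Lemma~\ref{lem:dual} applies on $\R$, with $V$ in place of $\alpha$ and no boundary term. It gives a strictly positive $\phi\in H^1(\R)$ with $\ddot\phi=(\lambda-V+u_\lambda)\phi$, where $u_\lambda:=\phi^2$. A positive eigenfunction is a ground state, so $-\mathrm d^2/\mathrm dt^2-V+u_\lambda\ge-\lambda$. The proof of \eqref{eq:upperline} does not use evenness, and it yields $\|u_\lambda\|_2^2\le\frac{16}3\sum_ik_i^3$. A weak $L^2$ limit point of $u_\lambda$ as $\lambda\to0$ gives the left inequality.

For $V=A\ind_{[0,T]}$, the computation in Theorem~\ref{thm:upper} (ii) gives $d(V)^2\ge A^2T-O(1)$ and $\sum_ik_i^3=\frac3{16}A^2T+o(T)$. So $\frac3{16}$ is optimal. For $V=\frac2\eps\ind_{[0,\eps]}$, the trial function $e^{-|t|}$ gives $k_1\ge1-o(1)$ as $\eps\to0$. Let $x(t)=1/(1-t)$ for $t\le0$ and $x(t)=-1/(1+t-\eps)$ for $t\ge\eps$, and interpolate linearly in between. With $u:=\dot x+x^2+V$, the form of $-\mathrm d^2/\mathrm dt^2-V+u$ is $\int(\dot f-xf)^2\ge0$, and $\|u\|_2^2\to\frac83$. So $\frac38$ is optimal.
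\end{proof}

\section{Consequences for the closed form control}\label{sec:closed}

For $\mu>0$ and a forcing $g$ that tips at some rate, the rate function $\K(g)$ of \cite[Cor.~3.13, Def.~3.15]{BL} is characterized by the property that $g(\kappa\,\cdot)$ tips if and only if $\kappa<\K(g)$. In \cite[Sec.~5]{BL} it is assumed that $|\mu|<\sla$ and that both $\alpha$ and the effective forcing $g=\alpha-u$ are nonnegative. The rate function is replaced by $\tilde\K(g)=\|g\|_1/(\sla+\mu)$, and the resulting control is
\[
\tilde u=\min\{\alpha,\nu\},\qquad\text{where }\int_0^\infty(\alpha-\nu)^+\dd t=\sla+\mu .
\]
By Theorem~\ref{thm:upper}, the bifurcation values above $\lambda$ bound the optimal cost. We now show that they do not bound the cost of $\tilde u$. No better approximation of the rate function can change this as long as $g\ge0$ is required.

\begin{theorem}\label{thm:closed}
Let $|\mu|<\sla$ and $\ell_1>\dots>\ell_N>\lambda$, and let $\alpha_\eps$ be the forcings of Theorem~\ref{thm:sharp}. There is $C>0$ such that, for small $\eps$, every admissible control with $u\le\alpha_\eps$ satisfies
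\[
\int_0^\infty u^2\dd t\ge\frac C\eps .
\]
In particular, $\|\tilde u\|_2^2/J(\alpha_\eps)\to\infty$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Let $\psi$ be the normalized eigenfunction of $H_{\alpha_\eps}$ for $-\ell_1$, and let $R$ be a bound for $\|\alpha_\eps\|_1+|\mu|$. The eigenvalue equation gives $\|\dot\psi\|_2^2\le R\|\psi\|_\infty^2$. Together with $\|\psi\|_\infty^2\le2\|\dot\psi\|_2$, this implies $\|\psi\|_\infty^2\le4R$. Outside the pulses we have $u\le0$. Hence \eqref{eq:admissible} yields
\[
\ell_1-\lambda\le\int_0^\infty u\psi^2\dd t\le4R\sqrt{N\eps}\,\|u\|_2 .
\]
The last claim follows because $\tilde u\le\alpha_\eps$ and $J(\alpha_\eps)$ is bounded.
\end{proof}

\begin{remark}
Take $N=1$ and $0<\mu<\sla$. At rate $\kappa$, the forcing $\alpha_\eps$ becomes a short pulse with integral $\|\alpha_\eps\|_1/\kappa$, and it tips if it pushes the state below $-\sla$. Hence $\K(\alpha_\eps)$ and $\tilde\K(\alpha_\eps)$ both converge to $(\mu+\sqrt{\ell_1})/(\mu+\sla)$. The approximate rate of $\alpha_\eps$ thus becomes exact while the approximate control becomes arbitrarily bad. In \cite[Sec.~5.2]{BL} it is suggested heuristically that $\tilde u$ improves as the forcing approaches a delta function. For fixed $\lambda$ and $\mu$, this fails in the limit.
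\end{remark}

Finally, the critical rate cannot take the place of the bifurcation values in Theorem~\ref{thm:lower}.

\begin{proposition}
Let $\mu>0$ and $\kappa_0>1$. The infimum of $J(\alpha)$ over all nonnegative $\alpha\in\SET(\R^+)$ with $\K(\alpha)=\kappa_0$ is zero.
\end{proposition}

\begin{proof}
For $A>0$, the forcing $g=(\lambda+A)\ind_{[0,\pi/\sqrt A]}$ tips, since every solution of $\ddot\phi=-A\phi$ has a zero in $(0,\pi/\sqrt A]$. Thus $\K(g)>1$. The forcing $\alpha(t):=g(\K(g)t/\kappa_0)$ has critical rate $\kappa_0$, and its support has length at most $\kappa_0\pi/\sqrt A$. The control $u=(\alpha-\lambda)^+$ is admissible by \eqref{eq:admissible}. It costs at most $\kappa_0\pi A^{3/2}$, which tends to zero with $A$.
\end{proof}

\section{Conclusion and outlook}

For nonnegative forcings and initial values in $(-\sla,\sla]$, we found the exact infimum of the $L^2$ cost of preventing tipping when the bifurcation values above $\lambda$ are prescribed. The bound applies to every admissible control, so it limits the gain from any refinement of the method of \cite{BL}. It can also be used to check numerical solutions. The same data give an upper bound with optimal constant. The extremal pulse trains show what the closed form control lacks: a cheap control must be allowed to act while the forcing is absent.

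Several questions remain. We have not determined the supremum of $J$ for a prescribed list of bifurcation values, and the two bounds in \eqref{eq:main} have different orders as $\lambda_1\downarrow\lambda$. The sign condition in Theorem~\ref{thm:lower} is needed by Remark~\ref{rem:sign}, but we do not know whether $\mu\le\sla$ is. It would also be interesting to find the analogue of Proposition~\ref{pro:orth} for the costs $\int|u|^p$.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
If $u$ is admissible, then \eqref{eq:admissible} gives $\D[\phi]\le\int(2u\phi^2-\phi^4)\le\int u^2$ for every $\phi$. Hence $\sup\D\le J(\alpha)$.

We have $\sla\,\phi(0)^2\le\int(\dot\phi^2+\lambda\phi^2)$ and $\mu>-\sla$. So the form $q_0$ with zero forcing is equivalent to the squared $H^1$ norm. Since $\D[\phi]\le\|\alpha\|_2^2-2q_0[\phi]$, a maximizing sequence is bounded in $H^1$. A subsequence converges weakly, hence pointwise and boundedly. Along it, $\int\alpha\phi^2$ converges by dominated convergence, while $q_0[\phi]$ and $\int\phi^4$ are lower semicontinuous. Thus a maximizer $\phi$ exists, and we may replace it by $|\phi|$. As $\alpha$ tips, $q_\alpha$ takes negative values, so $\sup\D>0$ and $\phi\not\equiv0$. The Euler--Lagrange equation is
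\[
\ddot\phi=(\lambda-\alpha+\phi^2)\phi,\qquad\dot\phi(0)=\mu\phi(0).
\]
At a zero of the nonnegative function $\phi$ we would have $\dot\phi=0$ and therefore $\phi\equiv0$. Hence $\phi>0$ on $\R^+$. Then $x=\dot\phi/\phi$ is a global solution of \eqref{eq:controlled} with $u=\phi^2\in\SET(\R^+)$, so this control is admissible. Testing the equation with $\phi$ gives $q_\alpha[\phi]=-\int\phi^4$. Thus $\D[\phi]=\int u^2\ge J(\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
Differentiating \eqref{eq:omega}, we obtain
\begin{equation}\label{eq:derivatives}
\omega_r=\frac r{2\omega-|b|},\qquad\omega_b=\frac{\sgn(b)\,\omega}{2\omega-|b|}\quad(b\ne0).
\end{equation}

(i) The function $\omega_0$ is even and convex, and $\omega_0(b)\ge|b|$. Replacing $B$ by $-B$ if necessary, we may assume $\beta\ge0$. By \eqref{eq:derivatives}, $c(\beta)$ is the right derivative of $\omega_0$ at $\beta$. Hence the affine function $\tau(b):=\omega_0(\beta)+c(\beta)(b-\beta)$ satisfies $\tau\le\omega_0$. Further, $\tau(0)\ge0$ because $c\le1$. Therefore
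\[
-\tau(b)=\tau(-b)-2\tau(0)\le\omega_0(-b)=\omega_0(b).
\]
So $\tau^2\le\omega_0^2$ on $\R$, and $|\omega_0(B)e|^2\ge|\tau(B)e|^2$ by the spectral theorem. The claim follows, since $(B-\beta)e$ is orthogonal to $e$.

(ii) The integrand in the definition of $W$ is continuous and has a continuous derivative in $r$, so $W$ is $C^1$. By \eqref{eq:derivatives}, $(\omega^2)_r=2r\sgn(b)\,\omega_b$ for $b\ne0$. Integrating in $b$ gives
\[
W_r(r,b)=2r\sgn(b)\big(\omega(r,b)-\omega(r,0)\big),
\]
which is the first claim. The quotient $\omega/(2\omega-|b|)$ is nonincreasing in $\omega$, and $\omega(r,b)\ge\omega_0(b)$. Hence
\[
0\le(\omega^2)_r=\frac{2r\omega}{2\omega-|b|}\le2r\,c(b).
\]
Integrating in $r$ gives $0\le\omega(r,b)^2-\omega_0(b)^2\le c(b)r^2$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $\Theta(y):=\int_1^y\mathrm ds/\sigma(s)$. This is a smooth increasing function on $(0,\infty)$ with $\Theta(y)\to-\infty$ as $y\to0$. Define $\phi$ by
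\[
\Theta(\phi(t))=\max_{s\ge0}\big(\Theta(r(s))-|t-s|\big).
\]
The maximum exists because $r$ is continuous and bounded. Clearly $r\le\phi\le\max r$. The function $\Theta\circ\phi$ is $1$-Lipschitz, so $\phi$ is Lipschitz and $|\dot\phi|\le\sigma(\phi)$ almost everywhere.

On the contact set $\{\phi=r\}$ we have $\dot\phi=\dot r$ almost everywhere. There $|\dot r|\le\sigma(r)$, and the two integrands in \eqref{eq:envelope} agree.

Let $I$ be a component of the relatively open set $\{\phi>r\}\subset\R^+$, with endpoints $t_1<t_2\le\infty$. If the maximum for $t\in I$ is attained at $s$, then
\[
\Theta(\phi(s))\le\Theta(\phi(t))+|t-s|=\Theta(r(s)).
\]
So $s$ is a contact point and lies outside $I$. By the Lipschitz property, we may replace $s$ by the endpoint of $I$ between $s$ and $t$. Thus, on $I$, the function $\Theta\circ\phi$ is the maximum of one or two affine functions of slope $\pm1$, issuing from those endpoints that are contact points. Hence there is $t_*\in[t_1,t_2]$ such that
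\[
\dot\phi=-\sigma(\phi)\ \text{ on }(t_1,t_*),\qquad\dot\phi=\sigma(\phi)\ \text{ on }(t_*,t_2).
\]
If $0\in I$, then $t_*=t_1=0$. If $t_2=\infty$, then $t_*=\infty$, and both $\phi$ and $r$ tend to $0$ there. The two cases exclude each other, since a maximum point of $r$ is a contact point.

On $I$ we have $\dot\phi^2+\sigma(\phi)^2=|\frac{\mathrm d}{\mathrm dt}\Omega(\phi)|$, whereas $\Lambda(r,\dot r)\ge|\frac{\mathrm d}{\mathrm dt}\Omega(r)|$. Therefore
\begin{align*}
\int_I\big(\dot\phi^2+\sigma(\phi)^2\big)\dd t&=\Omega(\phi(t_1))+\Omega(\phi(t_2))-2\Omega(\phi(t_*)),\\
\int_I\Lambda(r,\dot r)\dd t&\ge\Omega(r(t_1))+\Omega(r(t_2))-2\Omega(r(t_*)).
\end{align*}
If $0\notin I$, then $\phi=r$ at $t_1$ and $t_2$, and $\phi(t_*)\ge r(t_*)$. So the first integral is at most the second. If $0\in I$, the second integral exceeds the first by at least $\Omega(\phi(0))-\Omega(r(0))$. If $0$ lies in no component, this difference is zero. Summing over the components and the contact set proves \eqref{eq:envelope}. The right side of \eqref{eq:envelope} is finite and $\sigma(\phi)^2\ge\lambda\phi^2$, so $\phi\in H^1(\R^+)$.
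\end{proof}

\end{document}
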